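\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,tcolorbox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\clip}{\operatorname{clip}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{Hybrid-Order Split Learning Can Run Uphill on Convex Losses, However It Is Tuned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid-order split learning (HOSL) trains a client by zeroth-order (ZO) steps and a server by first-order (FO) steps. The client uploads many perturbed activations and one clean activation, and the server backpropagates through the clean one. We show that this choice can make the hybrid worse than both of its parents. For all constant learning rates and every perturbation scale, however small, there is a convex $1$-Lipschitz loss in three variables on which the loss of HOSL grows linearly with time. This holds with high probability, from a solid cone of initializations, and for any number of perturbations. Pure FO and pure ZO training both converge on this class. We then determine which server rules avoid divergence: the two sides must smooth the loss with exactly the same distribution. Under any mismatch the iteration diverges on a regularized logistic loss, from every starting point. Backpropagating through a perturbed activation removes the mismatch and saves one forward pass. It gives the rate $\gO(\sqrt{(1+d_c/Q)/T})$ without smoothness, for client dimension $d_c$, $Q$ perturbations and $T$ rounds.
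\end{abstract}

\section{Introduction}

Split learning (SL) divides a network between a client and a server~\cite{split}. To spare the client the memory cost of backpropagation, HOSL~\cite{hosl} trains the client with a zeroth-order (ZO) estimator and the server with first-order (FO) gradients. In each round the client uploads $2Q$ activations computed at perturbed weights and one computed at its actual weights. The server returns the losses of the perturbed activations and backpropagates through the clean one. For $L$-smooth losses, the rate given in~\cite{hosl} lies between those of pure FO and pure ZO training.

Neither parent method needs smoothness. Both converge on convex Lipschitz losses~\cite{nesterov,shamir}. This matters because ReLU networks are not smooth, and they include the OPT models~\cite{opt} trained in~\cite{hosl}. One would expect the hybrid to inherit a property that both parents have.

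However, the client's estimator is unbiased for a smoothed loss, while the server differentiates the original loss. Existing analyses bound the difference by the smoothness constant times the perturbation scale, and then take the scale to be small. This raises the following question:

\begin{tcolorbox}[top=1pt,bottom=1pt,left=1.5pt,right=1.5pt]
\textit{Q: Does it matter which uploaded activation the server backpropagates through, or can tuning always make up for the choice?}
\end{tcolorbox}

A small example shows the danger. Give $x$ to the client and $y$ to the server, and take
\begin{equation}\label{eq:example}
\gL(x,y)=\max\{3x-2y,\;6y-5x,\;0\}.
\end{equation}
Along the valley $x=y>0$ the loss equals $x$. The server's gradient pulls $y$ toward $x$. The client's central difference averages the slopes $3$ and $-5$, so it reports $-1$ and increases $x$. The server follows, and the pair climbs the valley.

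This example needs perturbations wide enough to reach the kink, so one might hope to cure it by making them much smaller than the steps. Our main theorem rules this out.

Our contributions are as follows:
\begin{itemize}
\item For every choice of constant hyperparameters, we construct a convex Lipschitz loss on which HOSL diverges at linear speed (Theorem~\ref{thm:main}). On a strictly convex loss, the client can also be made to follow any prescribed smooth, compactly supported flow (Theorem~\ref{thm:flow}).
\item We classify the two-block methods in which each block follows a smoothed gradient. Such a method is stable on smooth convex Lipschitz losses if and only if the two smoothing distributions coincide (Theorem~\ref{thm:dichotomy}).
\item We repair HOSL by deleting its clean forward pass. The repaired method has nonsmooth guarantees in which only the client dimension enters the variance (Theorem~\ref{thm:repair}).
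\end{itemize}

\section{Related Work}

\textbf{Hybrid-Order Training.}
MeZO~\cite{mezo} established ZO fine-tuning at the memory cost of inference. Before HOSL, Wang et al.~\cite{wang} combined ZO clients with an FO server in vertical federated learning, and their server also differentiates at the clean activation. Hybrid methods for split federated learning appear in~\cite{heron,hosfl}. The guarantees of~\cite{hosl,wang,hosfl} all assume a Lipschitz gradient. The client of HO-SFL~\cite{hosfl} takes differences of a linearization of the server, so our counterexamples do not apply to it. Gladin et al.~\cite{gladin} treat mixed oracles by nested loops, assuming smoothness and strong convexity in the ZO block. We know of no earlier divergence theorem for hybrid-order SL.

\textbf{Randomized Smoothing.}
Evaluating derivatives or differences at a randomly displaced point is a classical way to handle kinks~\cite{gupal,duchi,nesterov}. Our repair applies this idea across the cut, and its variance bound follows Shamir~\cite{shamir}. The closest observation to ours is due to Le~\cite[Sec.~4.3.2]{le}. For a different optimizer, Le notes that smoothing each block separately need not give the gradient of one objective, and considers perturbing the other blocks as well. We prove that every such mismatch causes divergence on some loss, and that for HOSL no positive perturbation scale prevents it.

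\textbf{Counterexamples in Optimization.}
Coordinate descent can stall at a kink that couples its blocks~\cite{warga}, and \eqref{eq:example} uses the same geometry. Biased updates such as signSGD can fail on convex losses~\cite{karimireddy}. Bolte and Pauwels~\cite{bolte} construct bounded nonconvergent trajectories for several methods on smooth convex functions. Daniilidis and Drusvyatskiy~\cite{daniilidis} construct pathological subgradient dynamics for nonconvex ones. Theorem~\ref{thm:flow} is in the spirit of Smale's embedding of arbitrary flows in competitive systems~\cite{smale}.

\section{Method}

\subsection{Split Learning}
Write $\theta=(\theta_c,\theta_s)\in\R^{d_c}\times\R^{d_s}$ and $d=d_c+d_s$. The objective is $\gL(\theta)=\E\,\gL(\theta;\gB)$, where $\gB$ is a mini-batch drawn afresh in each round. Our counterexamples have no mini-batch noise, and their client is linear: its activation is $\theta_c$ itself. We write $\E_t$ for expectation given the history before round $t$.

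\subsection{Optimization Methods}

\textbf{Definition 1 (HOSL~\cite{hosl}).}
Fix learning rates $\eta_c,\eta_s>0$ and a perturbation scale $\lambda>0$. In each round draw independent $z_1,\dots,z_Q\sim\mathcal N(0,I_{d_c})$, let $\gL_q^\pm=\gL(\theta_c^t\pm\lambda z_q,\theta_s^t;\gB_t)$, and set
\begin{align}
\theta_c^{t+1}&=\theta_c^t-\eta_c\hat g,\qquad
\hat g=\frac1Q\sum_{q=1}^Q\frac{\gL_q^+-\gL_q^-}{2\lambda}z_q,\label{eq:client}\\
\theta_s^{t+1}&=\theta_s^t-\eta_s\nabla_{\theta_s}\gL(\theta_c^t,\theta_s^t;\gB_t).\label{eq:server}
\end{align}
At a kink of a convex loss, $\nabla_{\theta_s}\gL$ denotes the server part of a measurably chosen subgradient. For a maximum of differentiable branches, the server differentiates one maximal branch, with any fixed rule for ties.

\textbf{Definition 2 (Two-Block Smoothing Method).}
Let $\mu_c,\mu_s$ be probability laws on $\R^d$ with finite first moments. An iteration $\theta^{t+1}=\theta^t-\eta g^t$ is a \emph{$(\mu_c,\mu_s)$-method} if there is a constant $\kappa$ such that, on every differentiable convex $G$-Lipschitz loss, $\E_t\|g^t\|^2\le\kappa G^2$ and
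\[
\E_t\,g_i^t=\E_{\xi\sim\mu_i}\nabla_{\theta_i}\gL(\theta^t+\xi),\qquad i\in\{c,s\}.
\]

For FO SGD both laws are the point mass $\delta_0$. For ZO SGD with one joint perturbation, both are $\mathcal N(0,\lambda^2I_d)$. By Lemma~\ref{lem:zo}, HOSL with $\eta_c=\eta_s$ has $\mu_c=\mathcal N(0,\lambda^2I_{d_c})\otimes\delta_0$ and $\mu_s=\delta_0$.

\subsection{Proposed Algorithm: Matched HOSL}
Algorithm~\ref{alg:matched} keeps \eqref{eq:client} and lets the server backpropagate through the last perturbed activation. The client performs $2Q$ forward passes and uploads, rather than $2Q+1$. It still stores no activations and receives only scalars.

\begin{algorithm}[t]
\caption{One Round of Matched HOSL}\label{alg:matched}
\begin{algorithmic}[1]
\State Client draws a mini-batch and seeds for $z_1,\dots,z_Q$
\For{$q=1,\dots,Q$}
\State Client uploads the activations at $\theta_c\pm\lambda z_q$
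\State Server returns $\gL_q^+$ and $\gL_q^-$
\EndFor
\State Server sets $\theta_s\gets\theta_s-\eta_s\nabla_{\theta_s}\gL(\theta_c-\lambda z_Q,\theta_s;\gB)$
\State Client applies \eqref{eq:client} in place
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We replace smoothness by the following assumptions. All proofs are in the appendix.

\begin{assum}[Lipschitz Loss]\label{as:lip}
Each $\gL(\cdot;\gB)$ is $G$-Lipschitz, and $\gL$ is bounded below.
\end{assum}

\begin{assum}[Convexity]\label{as:cvx}
Each $\gL(\cdot;\gB)$ is convex, and $\gL$ has a minimizer $\theta^*$.
\end{assum}

\subsection{Divergence of HOSL}

In our main result the client has one parameter $x$ and the server has two, $(y,v)$.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\eta_c,\eta_s,\lambda>0$ be arbitrary, and put $\rho=\max\{1,\eta_c/\eta_s\}$. There is a convex $1$-Lipschitz loss $\gL\ge0$ on $\R\times\R^2$, with $\gL(0)=0$, such that for every $Q\ge1$, every $R>0$ and every starting point with
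\[
x^0\ge\sqrt\rho\,R,\qquad y^0\ge R,\qquad |v^0|\le R,
\]
HOSL satisfies, with probability at least $1-1000\eta_s/R$,
\[
\gL(\theta^t)\ge c\bigl(R+\min\{\eta_c,\eta_s\}\,t\bigr)\quad\text{for all }t\ge0.
\]
On the same event, every convex combination of the iterates has loss at least $cR$.
\end{thm}

Starting from $(R,R,0)/\sqrt2$ gives a lower bound in the usual normalization.

\begin{cor}\label{cor:main}
Let $\eta_c\le\eta_s\le R/3000$, and let $\lambda$, $Q$ and $T$ be arbitrary. There are a convex $1$-Lipschitz loss and a starting point with $\|\theta^0-\theta^*\|\le R$ such that any output in the convex hull of $\theta^0,\dots,\theta^T$ has expected excess loss at least $cR/3$.
\end{cor}

\begin{rem}
If $\eta_c\le\eta_s<100\lambda$, the loss in Theorem~\ref{thm:main} is a fixed multiple of \eqref{eq:example}. All the hyperparameter settings reported in~\cite{hosl} lie in this range.

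For smaller $\lambda$, the client's own noise tends to keep its perturbations away from any fixed kink. Our construction therefore makes the server move the kink. In every other round, a stiff coupling copies $x-y$ into the coordinate $v$ while exerting almost no force on the client. In the next round, $v$ positions a kink at distance about $\lambda^2/\eta_s$ from the iterate. The client's perturbations cross this kink, but backpropagation does not see it.
\end{rem}

Climbing is only one of the possible behaviors.

\begin{thm}\label{thm:flow}
Let $V:\R^n\to\R^n$ be $C^2$ with compact support. There is a strictly convex Lipschitz loss with $d_c=d_s=n$, minimized at the origin, with the following property. For all $\lambda,S>0$ there is a constant $C$ such that HOSL with $\eta_c=\eta_s=\eta\le1$, any $Q$, and $\theta_c^0=\theta_s^0$ satisfies
\[
\E\max_{t\le S/\eta}\|\theta_c^t-X(\eta t)\|\le C\sqrt\eta,
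\]
where $\dot X=(1+\lambda^2)^{-1-n/2}\,V(X)$ and $X(0)=\theta_c^0$.
\end{thm}

In particular, the small-step limit of HOSL on a strictly convex loss can be periodic or chaotic. The limiting flow does not slow down as $\lambda\to0$.

\subsection{Which Server Rules Are Stable}

Kinks are what make the failure uniform in $\lambda$. For a fixed $\lambda$, the mismatch alone causes divergence.

\begin{thm}\label{thm:dichotomy}
Consider a $(\mu_c,\mu_s)$-method with $d_c,d_s\ge1$.

(a) If $\mu_c=\mu_s=\mu$, then on every differentiable loss satisfying Assumptions~\ref{as:lip} and~\ref{as:cvx},
\begin{multline*}
\frac1T\sum_{t<T}\E\gL(\theta^t)-\gL(\theta^*)\\
\le\frac{\|\theta^0-\theta^*\|^2}{2\eta T}+\frac{\eta\kappa G^2}{2}+2G\,\E_\mu\|\xi\|.
\end{multline*}

(b) If $\mu_c\ne\mu_s$, there are $a\in\R^d$, $\varrho\in(0,1)$ and $\varepsilon,c',\eta_0>0$, depending only on $(\mu_c,\mu_s,\kappa)$, such that on
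\begin{equation}\label{eq:logistic}
\gL(\theta)=\log(1+e^{\langle a,\theta\rangle})-\varrho\langle a,\theta\rangle+\varepsilon\sqrt{1+\|\theta\|^2},
\end{equation}
for every $0<\eta\le\eta_0$ and every $\theta^0$, almost surely
\[
\liminf_{t\to\infty}\frac{\gL(\theta^t)}{\eta t}\ge c',\qquad
\liminf_{t\to\infty}\|\nabla\gL(\theta^t)\|\ge\varepsilon.
\]
\end{thm}

The loss \eqref{eq:logistic} is a cross-entropy with label frequency $\varrho$, plus a weight penalty. It is strictly convex, coercive and $L$-smooth. Given the client rule \eqref{eq:client}, the only stable smoothing law for the server is thus the one used in Algorithm~\ref{alg:matched}. Even averaging the gradients of all $2Q+1$ activations falls under part~(b).

\begin{rem}
For HOSL one may take $\kappa=2+4d_c$ for all $Q$, so the constants in part~(b) do not depend on $Q$. More perturbations therefore cannot remove the smoothing bias. This corrects the last term $L^2\lambda^2d_c^3/Q$ of~\cite[Thm.~IV.3]{hosl}, whose factor $1/Q$ cannot hold. It does not conflict with finite-horizon rates that choose $\lambda$ small in terms of $L$ and $T$.
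\end{rem}

\subsection{Convergence of Matched HOSL}

\begin{thm}\label{thm:repair}
Run Algorithm~\ref{alg:matched} with $\eta_c=\eta_s=\eta$ under Assumption~\ref{as:lip}, and let $\kappa=2+4d_c/Q$.

(a) Suppose Assumption~\ref{as:cvx} holds and $\|\theta^0-\theta^*\|\le R$. With $\eta=R/(G\sqrt{\kappa T})$, the average $\bar\theta$ of $\theta^0,\dots,\theta^{T-1}$ satisfies
\[
\E\gL(\bar\theta)-\gL(\theta^*)\le GR\sqrt{\kappa/T}+G\lambda\sqrt{d_c}.
\]

(b) Without convexity, let the server make all evaluations of a round at $\theta_s^t+\lambda\zeta_t$, with a fresh $\zeta_t\sim\mathcal N(0,I_{d_s})$. Let $\tilde\gL=\gL*\mathcal N(0,\lambda^2I_d)$ and $\Delta>\tilde\gL(\theta^0)-\inf\tilde\gL$. With $\eta=\sqrt{2\lambda\Delta/(\kappa G^3T)}$,
\[
\frac1T\sum_{t<T}\E\|\nabla\tilde\gL(\theta^t)\|^2\le\sqrt{\frac{2\kappa G^3\Delta}{\lambda T}}.
\]
\end{thm}

\begin{table}[t]
\centering
\caption{Worst-Case Error on Convex $1$-Lipschitz Losses}\label{tab:rates}
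\begin{tabular}{l|c}
\toprule
\textbf{Method}&\textbf{Error after $T$ rounds}\\
\midrule
FO SGD&$\gO(R/\sqrt T)$\\
ZO SGD (joint perturbation)&$\gO(R\sqrt{(1+d/Q)/T})$\\
HOSL (Corollary~\ref{cor:main})&$\Omega(R)$\\
Matched HOSL&$\gO(R\sqrt{(1+d_c/Q)/T})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}
Table~\ref{tab:rates} compares the methods after tuning $\lambda$ and the learning rates. Once the smoothing laws agree, standard arguments apply, and the hybrid again lies between its parents.
\end{rem}

\section{Conclusion}

The activation through which the server backpropagates determines whether hybrid-order SL descends a single objective. With the clean activation, every choice of constant hyperparameters diverges on some convex Lipschitz loss. With a perturbed activation, the method converges without smoothness and costs less per round.

Our negative results are worst-case statements, and we do not claim that the fine-tuning runs of~\cite{hosl} diverge. For small $\lambda$, the loss in Theorem~\ref{thm:main} depends on the hyperparameters. We have not treated time-varying or randomized learning rates, and we have not optimized the constants.

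\section{Appendix}

\subsection{Technical Lemmas}

We write $\Phi$ for the standard normal distribution function, $s_+=\max\{s,0\}$, and $\clip_I$ for projection onto an interval $I$. We use the H\'ajek--R\'enyi--Chow inequality~\cite{chow}: if $M_t$ is a martingale with $M_0=0$ and $a_t>0$ is nondecreasing, then
\begin{equation}\label{eq:chow}
\Pr(\exists t\ge1:|M_t|\ge a_t)\le\sum_{t\ge1}\frac{\E(M_t-M_{t-1})^2}{a_t^2}.
\end{equation}
The first two lemmas are standard.

\begin{lem}\label{lem:zo}
Let $\varphi:\R^n\to\R$ be $G$-Lipschitz, and let $\hat g$ be the estimator \eqref{eq:client} for $\varphi$ at $x$. Then
\[
\E\hat g=\lambda^{-1}\E[\varphi(x+\lambda z)z]=\E\nabla\varphi(x+\lambda z),
\]
and $\E\|\hat g\|^2\le(1+4n/Q)G^2$.
\end{lem}
\begin{proof}
The identities follow from symmetry and Gaussian integration by parts. The function $D(z)=(\varphi(x+\lambda z)-\varphi(x-\lambda z))/(2\lambda)$ is odd and $G$-Lipschitz. The Gaussian Poincar\'e inequality gives $\E D^2\le G^2$ and $\operatorname{Var}(D^2)\le4G^4$, so $\E D^4\le5G^4$. By Cauchy--Schwarz,
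\[
\E[D^2\|z\|^2]\le\sqrt{5n(n+2)}\,G^2\le4nG^2.
\]
Averaging divides the variance by $Q$, and $\|\E\hat g\|\le G$.
\end{proof}

\begin{lem}\label{lem:sgd}
Let $H$ be convex and $\theta^{t+1}=\theta^t-\eta g^t$, where $\E_tg^t\in\partial H(\theta^t)$ and $\E_t\|g^t\|^2\le\kappa G^2$. For every $\theta^*$,
\[
\frac1T\sum_{t<T}\E H(\theta^t)-H(\theta^*)\le\frac{\|\theta^0-\theta^*\|^2}{2\eta T}+\frac{\eta\kappa G^2}2.
\]
\end{lem}
\begin{proof}
Expanding the square shows that the conditional mean increase of $\|\theta^t-\theta^*\|^2$ is at most $-2\eta(H(\theta^t)-H(\theta^*))+\eta^2\kappa G^2$. Sum over $t$.
\end{proof}

Our potential is a smoothed minimum of the client's and the server's positions. For $s_1<s_2$ define
\[
\omega(s)=\clip_{[0,1]}\frac{s_2-s}{s_2-s_1},\quad
m(x,y)=y-\int_{x-y}^\infty\omega(s)\,ds.
\]
Then $\nabla m=(\omega,1-\omega)$ with $\omega=\omega(x-y)$. So $m$ is nondecreasing and $1$-Lipschitz in each argument. Also
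\begin{equation}\label{eq:softmin}
\min\{x-s_2,y\}\le m(x,y)\le y.
\end{equation}

\begin{lem}\label{lem:step}
Let $\alpha>0$, and let $\Delta x$ be random with mean $\alpha b$ and $\E(\Delta x)^2\le243\alpha^2$. Let $x,y,y'$ be deterministic, with either $y'\ge y+\alpha/4$ or $x-\min\{y,y'\}\le s_1$. Then, with $\omega=\omega(x-y)$,
\[
\E\,m(x+\Delta x,y')-m(x,y)\ge\alpha\Bigl(\omega b+\frac{1-\omega}4\Bigr)-\frac{126\alpha^2}{s_2-s_1}.
\]
\end{lem}
\begin{proof}
Since $\omega$ is $(s_2-s_1)^{-1}$-Lipschitz,
\[
m(x+e,y+e')-m(x,y)\ge\omega e+(1-\omega)e'-\frac{(e-e')^2}{2(s_2-s_1)}.
\]
In the first case, lower $y'$ to $y+\alpha/4$ and use $\E(\Delta x-\alpha/4)^2\le252\alpha^2$. In the second case, $m(x,y')=m(x,y)$ and $\omega=1$ at both points, so we expand at $(x,y')$ with $e'=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Normalization}
If $\eta_c>\eta_s$, the substitution $x\mapsto x/\sqrt\rho$ turns HOSL into HOSL with parameters $(\eta_s,\eta_s,\lambda/\sqrt\rho)$. A loss that is $1$-Lipschitz in the new variables is also $1$-Lipschitz in the old ones. We may therefore assume $\eta_c\le\eta_s$. Put
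\[
\beta=10^{-6},\quad\alpha=\beta\eta_c/\eta_s,\quad\ell=\lambda/\eta_s,\quad R'=R/\eta_s.
\]
We may assume $R'\ge1000$, since otherwise there is nothing to prove. The loss will be
\[
\gL(x,y,v)=\beta\eta_s\Bigl[f\Bigl(\frac x{\eta_s},\frac y{\eta_s},\frac v{\sqrt\beta\,\eta_s}\Bigr)\Bigr]_+,
\]
where $f(x,y,p)$ is convex, $f(0)=0$, and
\begin{gather}
|\partial_xf|\le9,\quad|\partial_yf|\le10,\quad|\partial_pf|\le70,\label{eq:slopes}\\
f(x,y,p)\ge y/8\quad\text{whenever }y\ge500.\label{eq:floor}
\end{gather}
Thus $\gL$ is convex and $1$-Lipschitz, and $\gL(0)=0$.

From now on $(x,y,p)$ denotes the arguments of $f$, and $w=x-y$. We study HOSL on $f$ with perturbation scale $\ell$ and learning rates $\alpha,\beta,1$ for $x,y,p$. By \eqref{eq:floor}, this is the original iteration for as long as $y\ge500$. Initially $x^0,y^0\ge R'$ and $\beta|p^0|\le10^{-3}R'$.

By \eqref{eq:slopes}, the client's step satisfies $|\Delta x|\le9\alpha\sum_qz_q^2/Q$. Hence $\E_t|\Delta x|\le9\alpha$ and $\E_t(\Delta x)^2\le243\alpha^2$. By Lemma~\ref{lem:zo} its mean is $\alpha b$, where
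\[
b=-\E\,\partial_xf(x+\ell z,y,p).
\]
The server's step is deterministic given the current point.

In each of two cases we will define $\Psi_t=m(x^t,\tilde y^t)$, with $s_2\le37$ and $y^t\le\tilde y^t\le y^t+1$. We will prove that for all $T$,
\begin{equation}\label{eq:goal}
\Psi_T\ge\Psi_0-\beta|p^0|-1+\alpha T/10+M_T,
\end{equation}
where $M$ is a martingale with $M_0=0$ and increments of variance at most $\alpha$.

This implies the theorem. By \eqref{eq:chow}, with probability at least $1-80/R'$ we have $|M_t|<R'/4+\alpha t/20$ for all $t$. On this event, \eqref{eq:softmin} and \eqref{eq:goal} give
\[
y^t\ge0.749R'-39+\alpha t/20\ge R'/2+\alpha t/20\ge500.
\]
So the two iterations agree forever. Applying \eqref{eq:floor} to the iterates and to their convex combinations proves the theorem with $c=\beta^2/160$.

Write $D_t=\E_t[\Psi_{t+1}-\Psi_t]$. In both cases $\tilde y^{t+1}$ will be determined before round $t$. The martingale $M'_T=\Psi_T-\Psi_0-\sum_{t<T}D_t$ then has increments of variance at most $243\alpha^2\le\alpha$.

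\subsubsection{The case $\ell>10^{-2}$}
Let $f=\max\{3x-2y,6y-5x\}$. It satisfies \eqref{eq:slopes} and $f\ge y$. Take $\tilde y=y$, $s_1=6\beta$ and $s_2=1006\beta$.

If $w>0$, the server raises $y$ by $2\beta$. If $w\le0$, it lowers $y$ by at most $6\beta$. So Lemma~\ref{lem:step} applies in every round. If $\omega>0$, then $w/\ell\le0.1006$ and $b=5-8\Phi(w/\ell)\ge0.6$. Therefore $D_t\ge\alpha/4-0.126\alpha\ge\alpha/10$, and \eqref{eq:goal} holds with $M=M'$.

\subsubsection{The case $\ell\le10^{-2}$}
Let $\tau=\ell^2\le10^{-4}$ and $\gamma=\frac12-\frac{\alpha}{4\beta}\in[\frac14,\frac12)$. Define convex functions $r,h$ on $\R$ by $r(0)=h(0)=0$, $r'=\clip_{[30,40]}$ and $h'=\clip_{[-60,60]}$. Set
\begin{align*}
u&=p-w+\beta\gamma-\tau,\\
A&=\tau\,r(w-p/\tau),\\
B_0&=h(p)+w-50,\qquad B_1=B_0+10u,\\
f&=\gamma y+\max\{A,B_0,B_1\}.
\end{align*}
The moving kink is $\{u=0\}$. The function $f$ is convex, $f(0)=0$, and \eqref{eq:slopes} holds. Moreover,
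\[
\max\{B_0,B_1\}\ge B_0+u=h(p)+p+\beta\gamma-\tau-50\ge-51,
\]
which gives \eqref{eq:floor}.

Call a round a \emph{read}, a \emph{reset} or a \emph{contact} according to whether the server differentiates $A$, $B_0$ or $B_1$. With $r'=r'(w-p/\tau)$, the three types behave as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
\toprule
Type&Slope in $x$&Change in $y$&New $p$\\
\midrule
read&$\tau r'$&$-\beta\gamma+\beta\tau r'$&$p+r'$\\
reset&$1$&$\beta(1-\gamma)$&$p-h'(p)$\\
contact&$-9$&$-\beta(9+\gamma)$&$p-h'(p)-10$\\
\bottomrule
\end{tabular}
\end{center}

\textit{Step 1: Maximal branches.} We use two facts.

(F1) \emph{If $p\ge20$, then $A$ is not maximal for any $w$.} Indeed, $A\le\tau r(w)\le w_+$. Since $u\ge-w$, we also have $\max\{B_0,B_1\}\ge150+w+10(-w)_+\ge150+w_+$.

(F2) \emph{If $p\in\{0,-10\}$ and $w\le45$, then $B_0$ is not maximal.} If $u>0$, then $B_1>B_0$. Otherwise $w\ge-11$, and $r(s)\ge30s$ gives $A\ge-30p-1>p^2/2-5\ge B_0$.

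\textit{Step 2: The motion of $p$.} By (F1) and the table, while $|p|>60$ each round moves $p$ toward $[-60,60]$ by at least $30$, without jumping over it. Within this interval, reads occur only at $p<20$ and add between $30$ and $40$. So $p$ stays in the interval, and after at most three reads some other round sends it to $0$ or $-10$. The first time $t_0$ with $p\in\{0,-10\}$ therefore satisfies $t_0\le|p^0|/30+4$.

From $t_0$ on, $p$ is either \emph{low}, meaning $p\in\{0,-10\}$, or \emph{high}, meaning $p\in[20,40]$. Resets lead to $0$ and contacts lead to $-10$. Reads occur only at low $p$. They lead from $0$ to $\clip_{[30,40]}(w)$, and from $-10$ into $[20,30]$. In particular, no two reads are consecutive.

\textit{Step 3: The gain in one round.} Take $s_1=33$, $s_2=37$ and $\tilde y=y+\frac\beta2\mathbf 1\{p>0\}$. In every round $\tilde y$ falls by at most $10\beta$, so
\begin{equation}\label{eq:crude}
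D_t\ge-10\beta-9\alpha\ge-19\beta.
\end{equation}
Now let $t\ge t_0$ and $\omega=\omega(x-\tilde y)$. Note that $\omega>0$ implies $w<38$. Reads and resets raise $\tilde y$ by at least $\beta(\frac12-\gamma)=\alpha/4$, so Lemma~\ref{lem:step} applies to them. Its error term is less than $10^{-4}\alpha$.
\begin{itemize}
\item \emph{Reads.} By (F2), $\partial_xf\le40\tau$ wherever $w\le45$, and $\partial_xf\le1$ everywhere. If $\omega>0$, then $b\ge-40\tau-\Pr(\ell z>7)\ge-41\tau$. Hence $D_t\ge-0.005\alpha$.
\item \emph{Resets.} If $\omega>0$, then $p$ is high by (F2), so (F1) gives $b=-1+10\Phi(u/\ell)$. Call the reset a \emph{miss} if $\omega>0$ and $u\le-2\tau$. A miss has $D_t\ge-1.005\alpha$. Any other reset has $\omega=0$ or $b\ge-1+10\Phi(-2\ell)\ge3$, and hence $D_t\ge0.245\alpha$.
\item \emph{Contacts.} Call the contact an \emph{accident} if $w>32$. For any other contact, the second case of Lemma~\ref{lem:step} applies, with $\omega=1$. By convexity, $\partial_xf\le-9$ to the left of the current point. Since $\partial_xf\le1$ to the right, $b\ge4$ and $D_t\ge3.995\alpha$.
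\end{itemize}

\textit{Step 4: Reads are usually accurate.} Consider a read from $p=0$ at a time $t\ge t_0$. Call it \emph{noisy} if
\[
|\Delta x|>\begin{cases}\tau/2&\text{when }w\in[28,42],\\1&\text{otherwise.}\end{cases}
\]
At $p=0$ and $w\in[25,45]$ we have $u<0$, so $A$ is maximal by (F2). If $w\in[28,42]$, the $q$th term averaged in $\hat g$ therefore has absolute value at most
\[
40\tau z_q^2+9z_q^2\mathbf 1\{\ell|z_q|>3\}\le40\tau z_q^2+\tau z_q^4.
\]
This gives $\E_t|\Delta x|\le43\alpha\tau$. For other $w$ we use $\E_t|\Delta x|\le9\alpha$. By Markov's inequality, each round is a noisy read with conditional probability at most $86\alpha$.

We claim that if a read from $p=0$ is not noisy, then the next round is neither a miss nor an accident. Let $w$ be the value before the read. The new values satisfy $|w'-w|<2$ and
\[
u'=\clip_{[30,40]}(w)-w-\tau-\Delta x+\beta\tau r'.
\]
A miss requires $w'<38$, and hence $w<40$. But then $u'\ge-3\tau/2$ if $w\ge28$, and $u'>0$ if $w<28$. An accident requires $w'>32$, and hence $w>30$. But then $u'\le-\tau/2+40\beta\tau<0$ if $w\le42$, and $u'<-1$ if $w>42$, so $B_1$ is not maximal. This proves the claim.

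\textit{Step 5: Counting.} Among the $n$ rounds with $t_0\le t<T$, let $N$ be the number of noisy reads, $N_m$ of misses, $N_0$ of other resets, $N_a$ of accidents, and $N_1$ of other contacts.

An accident has $u\ge0$ and $w>32$, so $p>31$. It therefore follows a read from $0$, and that read was noisy. A miss occurs at high $p$, so it follows either a noisy read or a read from $-10$. Except at time $t_0$, a read from $-10$ follows a counted contact. Consequently
\[
N_a\le N,\qquad N_m\le N+N_1+N_a+1\le N_1+2N+1.
\]
Step 2 also gives $N_0+N_m+N_1+N_a\ge(n-1)/2$. Using Step 3, and \eqref{eq:crude} for accidents,
\begin{align*}
\sum_{t_0\le t<T}D_t
&\ge\alpha\Bigl(\frac{N_0}4-N_m+4N_1-0.005n\Bigr)-19\beta N_a\\
&\ge\alpha\Bigl(0.12n-\frac18-\frac54N_m+\frac{15}4N_1-\frac{N_a}4\Bigr)\\
&\qquad-19\beta N_a\\
&\ge0.12\alpha n-2\alpha-22\beta N.
\end{align*}
Apply \eqref{eq:crude} to the rounds before $t_0$, and note that $20\beta t_0+2\alpha\le\beta|p^0|+1$. For every $T$ we obtain
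\[
\sum_{t<T}D_t\ge0.12\alpha T-\beta|p^0|-1-22\beta N.
\]
By Step 4, $N\le86\alpha T+M''_T$, where $M''$ is the compensated count of noisy reads. It is a martingale whose increments have variance at most $86\alpha$. Since $22\cdot86\beta<0.02$, inequality \eqref{eq:goal} holds with $M=M'-22\beta M''$. The increments of $M$ have variance at most $2(243\alpha^2+484\beta^2\cdot86\alpha)\le\alpha$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:flow}}

Write $x=\theta_c$, $y=\theta_s$ and $w=x-y$. Let
\[
H=K\sqrt{1+\|w\|^2+\|y\|^2}-\langle V(y),w\rangle e^{-\|w\|^2/2}.
\]
In the variables $(w,y)$, the Hessian of the first term is at least $K(1+\|w\|^2+\|y\|^2)^{-3/2}I$. The Hessian of the second term vanishes for $y$ outside a compact set and is $\gO(e^{-\|w\|^2/4})$. So for large $K$, the function $H$ is strictly convex and Lipschitz. Regard it as a function of $(x,y)$ and take $\gL=H+K'\|w\|$, where
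\[
K'=1+\sup\|V\|+\sup\|\nabla_xH\|+\sup\|\nabla_yH\|.
\]
Then $\gL\ge K=\gL(0)$.

The function $w\mapsto\E\|w+\lambda z\|$ is even and convex, so its gradient has nonnegative inner product with $w$. The server's gradient is $\nabla_yH-K'e$, where $\langle e,w\rangle=\|w\|$. Hence $\langle w,\E_t\hat g-\nabla_y\gL\rangle\ge\|w\|$, and
\[
\E_t\|w^{t+1}\|^2\le\|w^t\|^2-2\eta\|w^t\|+C\eta^2.
\]
Since $w^0=0$, summing gives $\eta\sum_{t\le S/\eta}\E\|w^t\|\le C\eta$.

At $y=x$, the terms of $\gL$ that are even in $w$ cancel in the central difference. The mean of $\hat g$ there is
\[
-\E\bigl[\langle V(x),z\rangle e^{-\lambda^2\|z\|^2/2}z\bigr]=-(1+\lambda^2)^{-1-n/2}V(x).
\]
By the first identity in Lemma~\ref{lem:zo}, the mean of $\hat g$ is Lipschitz in $y$. Thus $x^t$ follows the Euler scheme for $X$ up to two errors per round. One has norm at most $C\eta\|w^t\|$. The other is a martingale increment with second moment at most $C\eta^2$. By Doob's inequality, the largest partial sum of these errors has mean at most $C\sqrt\eta$. The local error of the Euler scheme is $\gO(\eta^2)$, so the discrete Gr\"onwall inequality completes the proof.\hfill$\square$

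\subsection{Proof of Theorem~\ref{thm:dichotomy}}

(a) Apply Lemma~\ref{lem:sgd} to $H(\theta)=\E_\mu\gL(\theta+\xi)$, and use $|H-\gL|\le G\,\E_\mu\|\xi\|$.

(b) The characteristic functions of $\mu_c$ and $\mu_s$ differ on a nonempty open set. Choose $a=(a_c,a_s)$ in this set with $a_c\ne0$ and $a_s\ne0$. For $i\in\{c,s\}$ define
\[
P_i(w)=\E_{\xi\sim\mu_i}\frac1{1+e^{-w-\langle a,\xi\rangle}}.
\]
This is the distribution function of $\Lambda-\langle a,\xi\rangle$, where $\Lambda$ is an independent logistic variable. The characteristic function of $\Lambda$ is $\pi s/\sinh(\pi s)$, which has no real zeros. Hence $P_c\ne P_s$. Each $P_i$ is smooth with bounded derivatives, and $P_i'>0$.

Let $J=P_s-P_c$, and fix $w_0$ with $J(w_0)\ne0$. Choose $\varrho\in(0,1)$ so that
\[
U(w)=\|a_c\|^2(P_c(w)-\varrho)+\|a_s\|^2(P_s(w)-\varrho)
\]
vanishes at $w_0$. Since $U'>0$, the quotient $\psi'=(J-J(w_0))/U$ extends smoothly across $w_0$. Outside any neighborhood of $w_0$, the function $|U|$ is bounded away from zero. So $\psi'$ and $\psi''$ are bounded. With $w=\langle a,\theta\rangle$, put
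\[
\Psi(\theta)=\frac1{J(w_0)}\Bigl(\frac{\langle a_c,\theta_c\rangle}{\|a_c\|^2}-\frac{\langle a_s,\theta_s\rangle}{\|a_s\|^2}+\psi(w)\Bigr).
\]
Its gradient and Hessian are bounded by some constant $C$.

On the loss \eqref{eq:logistic}, we have $\E_tg^t=\bar g+e$ with $\|e\|\le2\varepsilon$ and
\[
\bar g=\bigl((P_c(w)-\varrho)a_c,\;(P_s(w)-\varrho)a_s\bigr).
\]
At every point,
\[
-\langle\nabla\Psi,\bar g\rangle=\frac{J(w)-\psi'(w)U(w)}{J(w_0)}=1.
\]
Take $\varepsilon=\min\{1,1/(8C)\}$, so that $\gL$ is $G$-Lipschitz with $G=\|a\|+1$. For $\eta\le\eta_0=1/(2C\kappa G^2)$,
\[
\E_t\Psi(\theta^{t+1})-\Psi(\theta^t)\ge\eta(1-2C\varepsilon)-\tfrac12C\kappa G^2\eta^2\ge\eta/2.
\]
The increments of $\Psi(\theta^t)$ have bounded second moments. The martingale strong law therefore gives $\liminf\Psi(\theta^t)/(\eta t)\ge1/2$ almost surely, and so $\liminf\|\theta^t\|/(\eta t)\ge1/(2C)$. Since $\gL\ge\varepsilon\|\theta\|$, the first claim holds with $c'=\varepsilon/(2C)$. The second follows from convexity, because $\|\nabla\gL(\theta)\|\ge(\gL(\theta)-\gL(0))/\|\theta\|$.\hfill$\square$

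\subsection{Proof of Theorem~\ref{thm:repair}}

Let $g^t$ be the joint update direction. Apply Lemma~\ref{lem:zo} conditionally on the mini-batch, and in part (b) also on $\zeta_t$. The server's gradient has norm at most $G$, so $\E_t\|g^t\|^2\le\kappa G^2$.

(a) Let $H(\theta)=\E\gL(\theta_c+\lambda z,\theta_s)$. By convexity and the Lipschitz bound, $\gL\le H\le\gL+G\lambda\sqrt{d_c}$. The server uses the second part of a subgradient $(e_c,e_s)$ of $\gL(\cdot;\gB_t)$ at $(\theta_c^t-\lambda z_Q,\theta_s^t)$. Averaging the subgradient inequality gives $\E_t(e_c,e_s)\in\partial H(\theta^t)$.

The function $\gL(\cdot,\theta_s^t;\gB_t)$ is almost surely differentiable at $\theta_c^t-\lambda z_Q$, and then $e_c$ is its gradient. Lemma~\ref{lem:zo} gives $\E_te_c=\E_t\hat g$, so $\E_tg^t\in\partial H(\theta^t)$. Lemma~\ref{lem:sgd} and Jensen's inequality give the claim.

(b) By Rademacher's theorem and Lemma~\ref{lem:zo}, $\E_tg^t=\nabla\tilde\gL(\theta^t)$. The formula $\nabla\tilde\gL(\theta)=\lambda^{-1}\E[\gL(\theta+\lambda z)z]$, with $z\sim\mathcal N(0,I_d)$, shows that $\nabla\tilde\gL$ is $(G/\lambda)$-Lipschitz. Hence
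\[
\E_t\tilde\gL(\theta^{t+1})\le\tilde\gL(\theta^t)-\eta\|\nabla\tilde\gL(\theta^t)\|^2+\frac{\eta^2\kappa G^3}{2\lambda}.
\]
Sum over $t<T$ and substitute the value of $\eta$.\hfill$\square$

\end{document}
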